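# Bijective Local Minima and Limits of Conformal Energy Minimization on Fine Delaunay Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuo, Lin, Yueh, and Yau proved that the discrete conformal energy for disk parameterizations has a bijective local minimizer, provided that a technical assumption holds and the area term carries a weight $\beta$ above an unspecified threshold. We remove the assumption for every Delaunay mesh with nonnegative boundary weights. We then reach the conformal energy itself, $\beta=1$, when such a mesh is nearly conformally flat along its boundary and admits a boundary map of degree one and small energy. Both smallness conditions involve one absolute, nonexplicit constant. From any such boundary map, the unconstrained line-search gradient method converges to a single stationary point, and the corresponding map is bijective. The conditions hold for Delaunay meshes of sufficiently small circumradius inscribed in a smooth disk, with no minimum angle or quasi-uniformity condition. An example shows that existence at $\beta=1$ can fail on a coarse mesh.

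**Key words.** disk conformal parameterization, conformal energy minimization, bijectivity, Delaunay mesh, nodal domain

**AMS subject classifications.** 30C30, 52C26, 65D18, 65K10, 68U05

## 1. Introduction

A disk conformal parameterization flattens a simply connected open surface onto the unit disk without distorting angles. Its discrete counterpart can serve as a coordinate system for texture mapping, remeshing, or registration only if it is bijective. Hence, a convergence theory for such maps should exclude both the collapse and the folding of the mesh.

Many methods minimize the conformal energy, the difference between the Dirichlet energy and the area of the image [9, 12, 14]. For a triangular target, the problem is linear and its solution is bijective on Delaunay meshes [4]. For a circular target, the problem is nonlinear. Its finite element analysis has been carried out for the Plateau problem with a three-point or integral normalization; see Dziuk and Hutchinson [5] and the account of Tsuchiya's work in [8].

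Yueh et al. [17] introduced a conformal energy minimization (CEM) algorithm for the disk. The work closest to ours is that of Kuo, Lin, Yueh, and Yau [11], who minimized over the angles of the boundary vertices without any such normalization. They showed that the gradients in their line-search method tend to zero [11, Theorem 4.1]. They also obtained a local minimizer with distinct angles when the area is weighted by $\beta>\hat\beta$ and their Assumption 5.3 holds [11, Theorems 5.5 and 5.6]. These results leave open whether the assumption is true, whether $\hat\beta<1$, and whether the iteration ends at a bijective map. Later, Tan and Zhang [15] addressed degeneration and folding by adding penalty terms, and Zhang and Tan [18] analyzed the discretization error of the energy. To our knowledge, the three questions have remained open for the unmodified problem.

Our answers are as follows. Throughout, the Delaunay condition includes nonnegative weights on the boundary edges.

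- On every Delaunay mesh and for every $\beta>0$, each nontrivial stationary point of the order-constrained problem has distinct angles (Theorem 3.1). Thus, the existence theorem of [11] needs no additional assumption (Theorem 5.1).
- There is an absolute constant $\eta_0>0$ with the following property. Suppose that a Delaunay mesh is $\eta_0$-flat along its boundary and that the initial boundary map has degree one and energy at most $\eta_0$. Then the whole sequence of *unconstrained* gradient iterates converges, and its limit is bijective (Theorem 4.4).
- Under the same conditions, a bijective local minimizer exists for every $\beta\geq1-\eta_0$, so $\hat\beta<1$ (Theorem 5.2). The conditions hold on all sufficiently fine Delaunay meshes inscribed in a smooth disk (Theorem 6.1). They cannot simply be dropped (Example 6.3).

The following notation is used. A piecewise linear function $f$ is identified with its vector of vertex values $f_i$; $\|\nabla f\|$ is the $L^2$ norm of its gradient; $\mathrm i$ is the imaginary unit; $\mathbb D$ is the closed unit disk; and $|Z|$ is the measure of a set $Z\subset\mathbb R$.

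Section 2 formulates the CEM problem. Section 3 proves the bijectivity of stationary points. Section 4 establishes an energy barrier and the convergence theorem, and Section 5 proves the existence theorems. Section 6 treats classes of meshes and the counterexample. Section 7 contains concluding remarks.

## 2. Discrete conformal energy and the CEM problem

Let $\mathcal M$ be an oriented mesh of Euclidean triangles homeomorphic to $\mathbb D$. Its boundary vertices are labeled $1,\dots,n$ in positive order, with indices read modulo $n$. We call $[k,k+1]$ the boundary edge $k$.

For an edge $[i,j]$, let $w_{ij}$ be half the sum of the cotangents of its one or two opposite angles. We call $\mathcal M$ *Delaunay* if $w_{ij}>0$ on interior edges and $w_{ij}\ge0$ on boundary edges. **All meshes below are Delaunay.** Thus the Laplacian $(Lf)_i=\sum_jw_{ij}(f_i-f_j)$ is an M-matrix, as required in [11]. The boundary weights in [11, (3.2b)] are printed without the factor $\frac12$. We keep this standard factor, so that [14]

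$$\|\nabla f\|^2=f^{\mathsf H}Lf=\sum_{[i,j]}w_{ij}|f_i-f_j|^2. \tag{2.1}$$

In an isometric complex coordinate on a face, the Jacobian of $f$ is $J=|f_z|^2-|f_{\bar z}|^2$. The Dirichlet energy, signed area, and conformal energy are

$$E_D=\tfrac12\|\nabla f\|^2,\qquad A=\int_{\mathcal M}J=\frac12\sum_{k=1}^n\operatorname{Im}(\bar f_kf_{k+1}),\qquad E_C=E_D-A=2\int_{\mathcal M}|f_{\bar z}|^2. \tag{2.2}$$

Hence $E_C=\frac12f^{\mathsf H}Qf$, where the Hermitian matrix $Q$ agrees with $L$ in the interior rows and satisfies

$$(Qf)_k=(Lf)_k+\tfrac{\mathrm i}2(f_{k+1}-f_{k-1})\quad(1\le k\le n),\qquad 0\le f^{\mathsf H}Qf\le2\|\nabla f\|^2. \tag{2.3}$$

For $\boldsymbol\theta\in\mathbb R^n$, put $\theta_{k+n}=\theta_k+2\pi$. The *gaps* $\delta_k=\theta_{k+1}-\theta_k$ then sum to $2\pi$ over a period. Let $f=f_{\boldsymbol\theta}$ have boundary values $e^{\mathrm i\theta_k}$ and be harmonic, that is, $(Lf)_i=0$ at interior vertices. Following [11], we consider

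$$E_C(\boldsymbol\theta;\beta)=E_D(f_{\boldsymbol\theta})-\frac\beta2\sum_{k=1}^n\sin\delta_k,\qquad E_C(\boldsymbol\theta)=E_C(\boldsymbol\theta;1).$$

This is a trigonometric polynomial, invariant under a common rotation of the angles. With $\kappa_{ij}=\operatorname{Im}(\bar f_if_j)$, its gradient is given by

$$\frac{\partial E_C(\boldsymbol\theta;\beta)}{\partial\theta_k}=-\sum_jw_{kj}\kappa_{kj}-\frac\beta2(\cos\delta_{k-1}-\cos\delta_k). \tag{2.4}$$

Let $\Theta=\{\boldsymbol\theta\mid\delta_k>0\text{ for all }k\}$. The CEM problem is to minimize $E_C(\cdot\,;\beta)$ over the closure $\overline\Theta$. A point of $\overline\Theta$ is *trivial* if one gap equals $2\pi$, in which case $f$ is constant.

By the Tutte–Floater theorem [16, 6], a convex combination map of a triangulated disk that sends the boundary vertices in order to the corners of a strictly convex polygon is a homeomorphism onto that polygon. Therefore, **$f_{\boldsymbol\theta}$ is a bijection onto an inscribed polygon whenever $\boldsymbol\theta\in\Theta$.**

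We use two standard facts. Components of a vertex set are taken in the subgraph that it spans.

**Lemma 2.1.** (i) *If $u$ is real and harmonic, its maximum over any component of $\{i\mid u_i>s\}$ is attained at a boundary vertex. In particular, $|f_{\boldsymbol\theta}|\le1$.*

(ii) *If $k_1,k_2,k_3,k_4$ are distinct boundary vertices in cyclic order, every path from $k_1$ to $k_3$ meets every path from $k_2$ to $k_4$.*

*Proof.* An interior value is a strict convex combination of the neighboring values. A maximum at an interior vertex therefore propagates to all its neighbors, and hence to the boundary. Part (ii) follows from the Jordan curve theorem. ∎

## 3. Bijectivity of the stationary points

### 3.1. Ordered angles

We call $\boldsymbol\theta\in\overline\Theta$ a *constrained stationary point* if $\nabla E_C(\boldsymbol\theta;\beta)^\top(\boldsymbol\theta'-\boldsymbol\theta)\ge0$ for all $\boldsymbol\theta'\in\overline\Theta$. Every local minimizer over $\overline\Theta$ is such a point.

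**Theorem 3.1.** *For every $\beta>0$, each nontrivial constrained stationary point belongs to $\Theta$.*

*Proof.* Otherwise, after a rotation, there is a maximal run $\theta_r=\dots=\theta_s=0$ with $r<s$. By nontriviality, $\delta_{r-1},\delta_s\in(0,2\pi)$. We may increase $\theta_s$ or decrease $\theta_r$ without leaving $\overline\Theta$. With $u=\operatorname{Im}f$, formula (2.4) gives

$$\sum_jw_{sj}u_j\le-\frac\beta2(1-\cos\delta_s)<0,\qquad \sum_jw_{rj}u_j\ge\frac\beta2(1-\cos\delta_{r-1})>0. \tag{3.1}$$

So $s$ has a neighbor with $u<0$, and $r$ has a neighbor with $u>0$. By Lemma 2.1(i), $s$ is joined through negative vertices to a boundary vertex $j_-$ with $u_{j_-}<0$. Likewise, $r$ is joined through positive vertices to a boundary vertex $j_+$ with $u_{j_+}>0$. These two paths are disjoint. Since the angles are nondecreasing, we have $r<s<j_+<j_-<r+n$, which contradicts Lemma 2.1(ii). ∎

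*Remark 3.2.* The proof shows that the two sums in (3.1) never have the indicated signs. This sign pattern is the premise of [11, Assumption 5.3], which therefore holds vacuously. Only the signs of the weights were used. The crossing-path argument is classical: it underlies Tutte's theorem and the signs of the circular minors of planar networks [3].

### 3.2. Arbitrary angles

The algorithm of [11] does not impose the order of the angles, so we must also exclude negative gaps. We call the boundary edge $k$ *forward* if $\delta_k>0$ and *backward* if $\delta_k<0$. Let $R_k$ be its effective resistance, that is, the least constant such that

$$(v_{k+1}-v_k)^2\le R_k\|\nabla v\|^2\quad\text{for all real piecewise linear }v.$$

In this subsection, $\varepsilon=10^{-8}$, and $\boldsymbol\theta\in\mathbb R^n$ satisfies

$$\nabla E_C(\boldsymbol\theta)=\mathbf 0,\qquad E_C(\boldsymbol\theta)\le\varepsilon,\qquad \max\{1,R_k\}\,|\delta_k|\le\varepsilon\ \text{ for all }k. \tag{3.2}$$

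Put $\tau_k=\tan(\delta_k/2)$. Let $\tilde L$ be the Laplacian with weights $\tilde w_{k,k+1}=w_{k,k+1}+\tau_k/2$ on the boundary edges and $\tilde w_{ij}=w_{ij}$ elsewhere. These weights may be negative on backward edges.

**Lemma 3.3.** *There are real numbers $\lambda_k$ such that, at the boundary vertices,*

$$(Qf)_k=\lambda_kf_k,\qquad(\tilde Lf)_k=(\lambda_k+\tau_{k-1}+\tau_k)f_k. \tag{3.3}$$

*Moreover, $\sum_{i\in S,\,j\notin S}\tilde w_{ij}\kappa_{ij}=0$ for every vertex set $S$.*

*Proof.* The first identity follows from $\partial E_C/\partial\theta_k=\operatorname{Im}(\bar f_k(Qf)_k)=0$. The second follows from

$$\bar f_k\big((\tilde L-Q)f\big)_k=\tfrac12(1-e^{\mathrm i\delta_k})(\tau_k+\mathrm i)+\tfrac12(1-e^{-\mathrm i\delta_{k-1}})(\tau_{k-1}-\mathrm i)=\tau_k+\tau_{k-1}.$$

Together with harmonicity, this gives $\sum_j\tilde w_{ij}\kappa_{ij}=0$ at every vertex $i$. We sum over $i\in S$ and use $\kappa_{ij}=-\kappa_{ji}$. ∎

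We use this conserved flux to follow level curves of $\arg f$. Discrete one-forms were used in a related way to prove embedding theorems in [7].

A direction $t$ is *generic* if the line $\mathbb Re^{\mathrm it}$ contains no nonzero vertex value. The preimage of the open ray $\{re^{\mathrm it}\mid r>0\}$ is then a polygonal one-dimensional manifold. It avoids the vertices and crosses each edge at most once, transversally.

For a backward edge $k$ and a generic $t\in I_k=(\theta_{k+1},\theta_k)$, let $\Gamma_k(t)$ be the component of this preimage that starts on the edge $k$. We call $t$ *deep* for $k$ if $\Gamma_k(t)$ reaches $|f|=\frac12$. Let $Z_k$ be the set of the other generic directions in $I_k$, and let

$$b=\sum_{\delta_k<0}|\delta_k|.$$

**Lemma 3.4.** *Every backward edge satisfies $|Z_k|\le\varepsilon|\delta_k|$. Moreover, $b\le2\varepsilon$ and $\|\nabla f\|^2\le7$.*

*Proof.* Suppose first that $\Gamma_k(t)$ has a second endpoint on $\partial\mathcal M$, on the edge $l$. It then cuts $\mathcal M$ into two parts. Let $S_t$ be the set of vertices in the part containing $k$, and put $u=\operatorname{Im}(e^{-\mathrm it}f)$.

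A crossed edge $[i,j]$ with $i\in S_t$ has $u_i>0>u_j$. If $r>0$ is the value of $|f|$ at the crossing, then $\kappa_{ij}=r(u_j-u_i)<0$. The boundary leaves $S_t$ along the edge $k$ and reenters it along the edge $l$. Thus $-\sin\delta_l=\kappa_{l+1,l}<0$, so $l$ is forward. Lemma 3.3 now gives

$$\sum_{[i,j]\text{ crossed}}w_{ij}|\kappa_{ij}|=\tfrac12(1-\cos\delta_k)-\tfrac12(1-\cos\delta_l)\le\tfrac14\delta_k^2. \tag{3.4}$$

For $t\in Z_k$, the curve $\Gamma_k(t)$ stays in $\{|f|>\frac12\}$. It is therefore compact and has a second endpoint, so (3.4) applies. Define

$$s_i=|\{t\in Z_k\mid i\in S_t\}|,\qquad p_{ij}=|\{t\in Z_k\mid\Gamma_k(t)\text{ crosses }[i,j]\}|.$$

Then $s_k-s_{k+1}=|Z_k|$ and $|s_i-s_j|\le p_{ij}$. Along an edge parameterized affinely by $[0,1]$, the derivative of $\arg f$ is $\kappa_{ij}/|f|^2$. Hence $p_{ij}\le4|\kappa_{ij}|$. Integrating (3.4) over $Z_k$, we obtain

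$$|Z_k|^2\le R_k\|\nabla s\|^2\le4R_k\sum_{[i,j]}w_{ij}|\kappa_{ij}|p_{ij}\le R_k\delta_k^2|Z_k|.$$

By (3.2), this proves $|Z_k|\le\varepsilon|\delta_k|$.

Now let $t$ be deep, and follow $\Gamma_k(t)$ from the boundary into $\mathcal M$. The side on which $u>0$ lies to the left, so $J<0$ on each segment along which $|f|$ strictly decreases. Consequently, for almost every $(r,t)$ with $t$ deep and $\frac12<r<\cos(\varepsilon/2)$, the first point of $\Gamma_k(t)$ mapped to $re^{\mathrm it}$ has $J<0$.

Different backward edges give different curves over the same ray, because a second endpoint must lie on a forward edge. The area formula and (2.2) therefore give

$$\frac\varepsilon2\ge\int_{\mathcal M}\max\{-J,0\}\ge\frac12\Big(\cos^2\frac\varepsilon2-\frac14\Big)\sum_{\delta_k<0}|I_k\setminus Z_k|\ge\frac{(1-\varepsilon)b}3.$$

Thus $b\le2\varepsilon$. Finally, $\|\nabla f\|^2=2E_C+\sum_k\sin\delta_k\le2\varepsilon+2\pi+b\le7$. ∎

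Lemma 3.4 shows that the folds are small in total. To exclude them altogether, we test the equation on one nodal domain, as in the proof of Courant's nodal theorem.

**Theorem 3.5.** *Every $\boldsymbol\theta\in\mathbb R^n$ satisfying (3.2) belongs to $\Theta$.*

*Proof.* By Theorem 3.1, it suffices to show that no edge is backward. Suppose otherwise, and choose $k$ for which $d=-\delta_k>0$ is largest. Rotate so that $0$ is a generic direction in the middle third of $I_k$, and write $f=x+\mathrm iu$. Then $u_k\ge\sin(d/3)$, $u_{k+1}\le-\sin(d/3)$, and $u$ vanishes at no boundary vertex.

*Step 1. There is a nodal domain of small height.* We have $\theta_j\ge\theta_i-b$ for $i\le j\le i+n$. Hence $-b<\theta_j<2\pi+b$ for $k<j\le k+n$. In this range, $u_{j_+}>\sin b$ forces $\theta_{j_+}\in(b,\pi-b)$, and $u_{j_-}<-\sin b$ forces $\theta_{j_-}\in(\pi+b,2\pi-b)$. Any two such indices therefore satisfy

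$$k+1<j_+<j_-<k+n.$$

By Lemma 2.1(ii), either the component of $\{u_i>0\}$ containing $k$ contains no such $j_+$, or the component of $\{u_i<0\}$ containing $k+1$ contains no such $j_-$.

Replacing $f$ by $-f$ if necessary and using Lemma 2.1(i), we obtain a component $W$ of $\{u_i>0\}$ and a boundary vertex $p\in W$ with

$$m:=\max_Wu=u_p=\sin\gamma,\qquad d/3\le\gamma\le b\le2\varepsilon. \tag{3.5}$$

Let $v$ be the piecewise linear function equal to $u$ at the vertices of $W$ and to $0$ at all other vertices. Let $\Omega$ be the component of the open set $\{u>0\}\subset\mathcal M$ that contains $W$. Every positive vertex of a face meeting $\Omega$ lies in $W$, so $v\ge u$ on $\Omega$.

*Step 2. The domain $\Omega$ contains a long path.* Suppose that $f_p=e^{\mathrm i\gamma}$. Walk along the boundary from $p$ in the positive direction until the first vertex with $u<0$. The earlier vertices lie in $W$, so their arguments lie in $(0,\gamma]$. Therefore, the closed angular ranges of the backward edges of this walk cover $[0,\gamma]$ and lie in $[-d,\gamma]$.

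A minimal subcover covers each point at most twice, so its total length is at most $2(\gamma+d)\le8\gamma$. By Lemma 3.4, the sets $Z_l$ of the edges in this subcover have total measure at most $8\varepsilon\gamma<\gamma/2$. Hence some $t\in(\gamma/2,\gamma)$ is deep for one of these edges.

The corresponding curve starts in $\Omega$, since the initial vertex of that edge lies in $W$. Until the curve first reaches $|f|=\frac12$, it satisfies

$$v\ge u=|f|\sin t\ge m/4, \tag{3.6}$$

and $x$ takes every value in $(\frac12,\frac34)$ along it.

In the other case, $f_p=e^{\mathrm i(\pi-\gamma)}$, we walk in the negative direction. The backward edges then cover $[\pi-\gamma,\pi]$, and we reach the same conclusion with $-x$ in place of $x$. In that case we use $-x$ in Step 3.

*Step 3. A lower bound for $\|\nabla v\|$.* Let $s\in(\frac12,\frac34)$ differ from the vertex values of $x$. By Lemma 2.1(i), the level set $\{x=s\}$ has no closed component. Its component through a point of the path in Step 2 is thus an arc with both ends on $\partial\mathcal M$.

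The vertices of the two boundary edges containing these ends have $|x|\le\frac34+\varepsilon$, and hence $|u|>m$. So $v=0$ at both ends. By (3.6), the variation of $v$ along the arc is at least $m/2$. The coarea formula gives

$$\sqrt7\,\|\nabla v\|\ge\int_{\mathcal M}|\nabla v||\nabla x|\ge\frac14\cdot\frac m2,\qquad\text{so that}\qquad N:=\frac{\|\nabla v\|}m>\frac1{22}. \tag{3.7}$$

*Step 4. An upper bound for $\|\nabla v\|$.* On every edge, $(v_i-v_j)^2\le(v_i-v_j)(u_i-u_j)$. Hence (2.1) and (3.3) give

$$\|\nabla v\|^2\le v^\top Lu=\sum_{l=1}^n\lambda_lv_l^2+\sum_{l=1}^n\tau_l(v_l^2+v_{l+1}^2)-\frac12\sum_{l=1}^n\tau_l(v_{l+1}-v_l)(u_{l+1}-u_l). \tag{3.8}$$

For the first term, put $g_i=v_i^2f_i$. Then $|g_i-g_j|\le2m|v_i-v_j|+m^2|f_i-f_j|$. By (2.3) and the Cauchy–Schwarz inequality for $Q$,

$$\sum_l\lambda_lv_l^2=g^{\mathsf H}Qf\le2\sqrt\varepsilon\,\|\nabla g\|\le2\sqrt\varepsilon\,(2N+\sqrt7)\,m^2.$$

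Only forward edges with an endpoint in $W$ contribute positively to the second term. Their angular ranges lie within $3\varepsilon$ of $0$ or $\pi$. Since the boundary winds once, each generic direction is covered by one more forward edge than backward edges. The gaps of these edges therefore sum to at most $12\varepsilon+b\le14\varepsilon$. As $|\tau_l|\le|\delta_l|$, the second term is at most $28\varepsilon m^2$.

Only backward edges contribute positively to the third term. It is at most $\frac12bmd\le4\varepsilon m^2$, because $d\le4m$ by (3.5).

Thus (3.8) yields $N^2\le4\sqrt\varepsilon N+6\sqrt\varepsilon+32\varepsilon$. With $\varepsilon=10^{-8}$, this implies $N<0.03$, which contradicts (3.7). ∎

## 4. Energy barrier and convergence of the gradient method

We now show that, on suitable meshes, small energy forces the gap condition in (3.2). Let $\triangle_\eta\subset\mathbb C$ be the triangle with vertices $0$, $1$, and $\frac12+\mathrm i/\eta$.

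**Definition 4.1.** Let $0<\eta\le\frac14$. The mesh is *$\eta$-flat along its boundary*, or simply *$\eta$-flat*, if for every boundary edge there is an orientation-preserving piecewise linear embedding $\chi:\triangle_\eta\to\mathcal M$ that maps $[0,1]$ affinely onto the edge and satisfies $|\chi_{\bar z}|\le\eta|\chi_z|$.

This condition concerns the surface near its boundary and the lengths of the boundary edges. It does not restrict the shapes of the faces. An $\eta$-flat mesh is also $\eta'$-flat for $\eta\le\eta'\le\frac14$.

**Lemma 4.2.** *On an $\eta$-flat mesh, $R_k\le11$ for every $k$.*

*Proof.* The triangle $\triangle_\eta$ contains the upper half-disk with center $\frac12$ and radius $0.49$. On the concentric semicircle of radius $r$, the function $v\circ\chi$ varies by at least $2r|v_{k+1}-v_k|$. Composition with $\chi$ increases the Dirichlet integral by a factor of at most $(1+\eta)/(1-\eta)\le\frac53$. Hence

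$$\frac53\|\nabla v\|^2\ge(v_{k+1}-v_k)^2\int_0^{0.49}\frac{4r^2}{\pi r}\,\mathrm dr\ge0.152\,(v_{k+1}-v_k)^2.\qquad∎$$

**Lemma 4.3.** *For every $\ell>0$ there is $\eta>0$, depending only on $\ell$, such that on every $\eta$-flat mesh, $E_C(\boldsymbol\theta)\le\eta$ implies $|f_{k+1}-f_k|\le\ell$ for all $k$.*

*Proof.* Suppose not, and take a sequence of counterexamples with $\eta\to0$, whose index we suppress. Let $\chi$ be the embedding for an offending edge, and put $F=f\circ\chi$ on the fixed triangle $\triangle=\triangle_{\ell/3}$. Then $|F|\le1$, and $F(z)=a+cz$ on $[0,1]$, with $|a|\le1$ and $\ell\le|c|\le2$. We may assume that $a\to a_*$ and $c\to c_*$.

Let $\mu=\chi_{\bar z}/\chi_z$. The chain rule gives

$$G:=F_{\bar z}-\mu F_z=(f_{\bar z}\circ\chi)\,\overline{\chi_z}\,(1-|\mu|^2).$$

The Jacobian of $\chi$ is $|\chi_z|^2(1-|\mu|^2)$, so $\int_\triangle|G|^2\le\eta/2$ by (2.2).

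Let $U$ be the open rhombus formed by $\triangle$ and its reflection in the real axis. Put $H=F-a-cz$ on $\triangle$, and extend $H$, $\mu$, and $G$ by zero to $U$. Each $H$ is Lipschitz because it vanishes on $[0,1]$. The functions $H$ are uniformly bounded and satisfy

$$H_{\bar z}=\mu H_z+\mu c+G. \tag{4.1}$$

For $\phi\in C_c^\infty(U)$, integration by parts and (4.1) give

$$\|(\phi H)_z\|_{L^2}=\|(\phi H)_{\bar z}\|_{L^2}\le\eta\|(\phi H)_z\|_{L^2}+C_\phi,$$

with $C_\phi$ independent of the index. So $H_z$ is bounded in $L^2_{\mathrm{loc}}(U)$, and (4.1) shows that $H_{\bar z}\to0$ there.

A weak-$*$ limit of $H$ in $L^\infty(U)$ is therefore holomorphic. It vanishes on the lower half of $U$, and hence on all of $U$. It follows that $|a_*+c_*z|\le1$ on $\triangle$. Comparing the apex with the midpoint of the base gives $3|c_*|/\ell\le2$, which contradicts $|c_*|\ge\ell$. ∎

Apply Lemma 4.3 with $\ell=2\sin(\varepsilon/22)$, and fix the absolute constant $\eta_0=\frac15\min\{\eta,\varepsilon\}$. On every $\eta_0$-flat mesh, we then have the barrier

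$$\max_k|\delta_k|\le\pi\ \text{ and }\ E_C(\boldsymbol\theta)\le5\eta_0\quad\Longrightarrow\quad\max_k|\delta_k|\le\varepsilon/11. \tag{4.2}$$

The boundary maps of degree one and small energy, ordered or not, form the set

$$\mathcal U=\{\boldsymbol\theta\in\mathbb R^n\mid\max_k|\delta_k|\le\pi,\ E_C(\boldsymbol\theta)\le\eta_0\}.$$

Consider the iteration $\boldsymbol\theta^{\nu+1}=\boldsymbol\theta^\nu-\alpha_\nu\mathbf g_\nu$, where $\mathbf g_\nu=\nabla E_C(\boldsymbol\theta^\nu)$. For fixed $0<c_1<c_2<1$, the steps $\alpha_\nu>0$ are required to satisfy

$$E_C(\boldsymbol\theta^\nu-\alpha\mathbf g_\nu)\le E_C(\boldsymbol\theta^\nu)-c_1\alpha\|\mathbf g_\nu\|^2\quad\text{for all }0\le\alpha\le\alpha_\nu, \tag{4.3a}$$

$$\mathbf g_{\nu+1}^\top\mathbf g_\nu\le c_2\|\mathbf g_\nu\|^2. \tag{4.3b}$$

These are the step conditions [11, (4.7) and (4.9)] of [11, Algorithm 4.1], which we run without its stopping test. If $\mathbf g_\nu\neq\mathbf 0$, the smallest positive step giving equality in (4.3b) satisfies both.

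**Theorem 4.4 (Convergence to a bijective map).** *Let $\mathcal M$ be an $\eta_0$-flat Delaunay mesh.*

(i) *Every stationary point of $E_C$ in $\mathcal U$ belongs to $\Theta$.*

(ii) *If $\boldsymbol\theta^0\in\mathcal U$ and (4.3) holds, then $\boldsymbol\theta^\nu$ converges to a stationary point $\boldsymbol\theta^*\in\mathcal U\cap\Theta$. The limit map and all but finitely many of the maps $f_{\boldsymbol\theta^\nu}$ are bijective.*

*Proof.* By (4.2) and Lemma 4.2, a stationary point in $\mathcal U$ satisfies (3.2). Theorem 3.5 gives (i).

By (4.3a), the energy is at most $\eta_0$ along the polygonal path through the iterates. By (4.2), the continuous function $\max_k|\delta_k|$ cannot enter $(\varepsilon/11,\pi]$ along this path. Hence the path stays in $\mathcal U$. Rotation invariance shows that $\sum_k\theta_k^\nu$ is constant, so the iterates are bounded.

Let $K$ be a Lipschitz constant of $\nabla E_C$. Condition (4.3b) gives $\alpha_\nu\ge(1-c_2)/K$ whenever $\mathbf g_\nu\ne\mathbf 0$. Summing (4.3a) then shows that $\mathbf g_\nu\to\mathbf 0$. Moreover,

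$$E_C(\boldsymbol\theta^\nu)-E_C(\boldsymbol\theta^{\nu+1})\ge c_1\|\mathbf g_\nu\|\,\|\boldsymbol\theta^{\nu+1}-\boldsymbol\theta^\nu\|,$$

and equal consecutive energies imply equal iterates. For a real analytic function, every bounded sequence with these two properties converges [1, Theorem 3.2]. The limit is a stationary point in $\mathcal U$, so it lies in $\Theta$ by (i). Since $\Theta$ is open, so do all late iterates. ∎

## 5. Existence of a bijective local minimum of CEM

We first state the existence theorem of [11] without its assumption. Let

$$\beta_0=\inf\{E_D(f_{\boldsymbol\theta})/A(f_{\boldsymbol\theta})\mid\boldsymbol\theta\in\overline\Theta,\ A(f_{\boldsymbol\theta})>0\}<\infty.$$

**Theorem 5.1.** *On every Delaunay mesh and for every $\beta>\beta_0$, the minimum of $E_C(\cdot\,;\beta)$ over $\overline\Theta$ is attained, and every minimizer belongs to $\Theta$.*

*Proof.* The set $\overline\Theta$ is compact modulo rotations. The minimum is negative, while trivial points have energy zero. Theorem 3.1 applies. ∎

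By (2.2), we always have $\beta_0\ge1$, so a comparison with the trivial points cannot reach $\beta=1$. We minimize behind the barrier instead. Minimization in a sector of fixed degree is a familiar source of local minimizers in Ginzburg–Landau theory [2].

**Theorem 5.2.** *Let $\mathcal M$ be an $\eta_0$-flat Delaunay mesh with $\mathcal U\ne\emptyset$.*

(i) *The conformal energy $E_C$ attains its minimum over $\mathcal U$. Every minimizer belongs to $\Theta$ and is a local minimizer of $E_C$ on $\mathbb R^n$.*

(ii) *For every $\beta\ge1-\eta_0$, the function $E_C(\cdot\,;\beta)$ has a local minimizer in $\Theta$.*

*Proof.* (i) The set $\mathcal U$ is compact modulo rotations, so there is a minimizer $\boldsymbol\theta^*$. By (4.2), all nearby points have gaps of modulus less than $\pi$. Each of them either belongs to $\mathcal U$ or has energy greater than $\eta_0$. Thus $\boldsymbol\theta^*$ is a local minimizer on $\mathbb R^n$, and it lies in $\Theta$ by Theorem 4.4(i).

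(ii) The gaps of $\boldsymbol\theta^*$ lie in $(0,\varepsilon]$, so $A(f_{\boldsymbol\theta^*})>3$ and $\beta_0<1+\eta_0$. Theorem 5.1 therefore covers $\beta>1+\eta_0$.

For $|\beta-1|\le\eta_0$, let $\boldsymbol\theta$ minimize $E_C(\cdot\,;\beta)$ over the set where $0\le\delta_k\le\pi$ for all $k$. On this set, $0\le A\le\pi$. Comparison with $\boldsymbol\theta^*$ gives

$$E_C(\boldsymbol\theta)\le E_C(\boldsymbol\theta^*)+\pi|\beta-1|\le5\eta_0.$$

By (4.2), none of the constraints $\delta_k\le\pi$ is active. So $\boldsymbol\theta$ is a nontrivial local minimizer over $\overline\Theta$, and Theorem 3.1 applies. ∎

*Remark 5.3.* Part (ii) establishes, for these meshes, the inequality $\hat\beta<1$ that appears as a hypothesis in [11, Remark 5.7].

## 6. Fine and coarse meshes

We need an elementary form of the circumradius estimate [10]. Let $\Phi$ be a $C^2$ function on a triangle of circumradius at most $h$, and let $g$ be its affine interpolant. Let $p$ be the vertex with the largest angle $\vartheta$, and let $e_1,e_2$ be the edge vectors at $p$. Taylor's formula gives $|(\mathrm dg-\mathrm d\Phi_p)e_j|\le C|e_j|^2$. The side opposite $p$ is the longest and has length at most $2h\sin\vartheta$. Hence, on the plane of the triangle,

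$$|\mathrm dg-\mathrm d\Phi_p|\le C\,\frac{|e_1|+|e_2|}{\sin\vartheta}\le4Ch, \tag{6.1}$$

where $C$ depends only on the $C^2$ norm of $\Phi$.

### 6.1. Meshes inscribed in a smooth surface

Let $\mathcal S\subset\mathbb R^3$ be a smooth oriented embedded closed disk with smooth boundary. We say that $\mathcal M$ is *inscribed in $\mathcal S$ with size $h$* if the following conditions hold:

- The vertices lie on $\mathcal S$, and the faces have circumradii at most $h$.
- Each face normal has positive inner product with the normals of $\mathcal S$ at the vertices of the face.
- The boundary vertices lie on $\partial\mathcal S$ in positive order and divide it into arcs of length at most $h$.

**Theorem 6.1.** *There are $h_0,C>0$, depending only on $\mathcal S$, such that every Delaunay mesh inscribed in $\mathcal S$ with size $h\le h_0$ is $\eta_0$-flat and has $\mathcal U\ne\emptyset$. Thus Theorems 4.4 and 5.2 apply, and $E_C$ has a bijective local minimizer with $E_C\le Ch^2$.*

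*Proof.* By the uniformization theorem and the Kellogg–Warschawski boundary regularity theorem, there is an orientation-preserving conformal diffeomorphism $\varphi:\mathcal S\to\mathbb D$, smooth up to the boundary. Extend it smoothly to $\mathbb R^3$, and let $g$ be its piecewise linear interpolant on $\mathcal M$.

The edges $e_1,e_2$ of a face have components $O(|e_j|^2)$ normal to $\mathcal S$ at $p$. By the computation in (6.1), the face makes an angle $O(h)$ with the tangent plane. Their orientations agree by hypothesis. Applying (6.1) to $\varphi$, we find that $\mathrm dg$ is within $O(h)$ of an orientation-preserving similarity whose scale is bounded above and below. Hence, for small $h$, every face has positive Jacobian and

$$|g_{\bar z}|\le C_1h|g_z|.$$

The boundary values of $g$ define $\boldsymbol\theta\in\Theta$ with gaps at most $C_1h$, after enlarging $C_1$. Let $P$ be the corresponding inscribed polygon. A simplicial map with positive Jacobians that maps $\partial\mathcal M$ bijectively onto $\partial P$ is a homeomorphism onto $P$ [13]. Since harmonic extension minimizes $E_D$ and does not change $A$,

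$$E_C(\boldsymbol\theta)\le2\int_{\mathcal M}|g_{\bar z}|^2\le\frac{2C_1^2h^2}{1-C_1^2h^2}\operatorname{area}(P)\le Ch^2.$$

So $\boldsymbol\theta\in\mathcal U$ for small $h$.

On a side $e$ of $P$, erect the inward isosceles triangle of height $|e|/\eta_0$. For small $h$, its apex lies between the midpoint of $e$ and the origin, so the triangle lies in $P$. Composing $g^{-1}$ with a similarity gives the embedding required in Definition 4.1. ∎

### 6.2. Subdivisions of a polyhedral surface

**Theorem 6.2.** *Let $\mathcal P$ be a triangulated polyhedral disk whose total angle at each boundary vertex is at least $\pi/2$. Every Delaunay subdivision of $\mathcal P$ with sufficiently small maximal circumradius $h$ is $\eta_0$-flat and has $\mathcal U\ne\emptyset$.*

*Proof.* By the angle condition, each boundary edge of $\mathcal P$ is the base of a flat rectangle in $\mathcal P$ of some fixed positive height. The mesh is $\eta_0$-flat once $2h/\eta_0$ is below this height.

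Let $\varphi:\mathcal P\to\mathbb D$ be a uniformizing homeomorphism. It is smooth on each closed face away from the vertices. Around the image of each vertex, choose a Möbius coordinate $\zeta$ centered there. For a boundary vertex, choose it so that $\mathbb D$ becomes the upper half-plane. Let $\xi$ be smooth and nondecreasing, with $\xi=0$ on $[0,\frac12]$ and $\xi=1$ on $[1,\infty)$.

For small $\rho$, define $\psi:\mathbb D\to\mathbb D$ by $\zeta\mapsto\xi(|\zeta|/\rho)\zeta$ near these points and by the identity elsewhere. It maps the circle to itself with degree one. Its derivative is bounded independently of $\rho$, so $\int_{\mathbb D}|\psi_{\bar z}|^2=O(\rho^2)$.

By conformal invariance, we can fix $\rho$ so that $E_C(\psi\circ\varphi)<\eta_0$. The map $\psi\circ\varphi$ is smooth on each closed face of $\mathcal P$. By (6.1), its interpolant has energy below $\eta_0$ for small $h$. The gaps of the interpolant tend to zero and sum to $2\pi$, so its boundary angles belong to $\mathcal U$. ∎

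### 6.3. A mesh without a nontrivial local minimum

**Example 6.3.** Let $\mathcal M$ be the cone formed by three congruent isosceles triangles with apex angle $\pi/6$. All its angles are acute, so it is Delaunay. Eliminating the interior vertex gives

$$E_C(\boldsymbol\theta)=\sum_{k=1}^3\Big(c(1-\cos\delta_k)-\frac12\sin\delta_k\Big),\qquad c=\frac12\cot\frac\pi6+\frac13\tan\frac\pi{12}>\frac{\sqrt3}2.$$

Equivalently, $E_C=3c-(c^2+\frac14)^{1/2}\sum_k\cos(\delta_k-\sigma)$, where $\sigma=\arctan\frac1{2c}<\frac\pi6$.

Suppose that $E_C$ has a nontrivial local minimizer over $\overline\Theta$. By Theorem 3.1, it lies in $\Theta$. The numbers $\sin(\delta_k-\sigma)$ are therefore equal, and the numbers $\cos(\delta_k-\sigma)$ have equal moduli. If one cosine were negative, say the first, the variation $(2,-1,-1)$ of the gaps would have negative second derivative. So the cosines are equal and nonnegative, and all gaps equal $2\pi/3$. This contradicts $\cos(2\pi/3-\sigma)<0$.

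Thus this mesh has no nontrivial local minimizer at $\beta=1$. Its repeated midpoint subdivisions remain acute, and by Theorem 6.2 all but finitely many of them have a bijective one.

## 7. Concluding remarks

Nontrivial solutions of the order-constrained CEM problem are bijective on every Delaunay mesh. If the mesh is also $\eta_0$-flat and admits a degree-one map of energy at most $\eta_0$, then the unmodified conformal energy has a bijective local minimizer. From every such initial map, the gradient method converges to a bijective map without a penalty, a normalization, or an order constraint.

Two limitations remain. The constant $\eta_0$ is independent of the mesh, but it is very small and comes from a compactness argument, so Theorems 4.4 and 5.2 do not certify a given benchmark mesh. In addition, the limit in Theorem 4.4 is shown to be stationary, but not necessarily a local minimizer.
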